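# A Short Analysis of Behavior Cloning for Return Distribution Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations are needed to match, in Wasserstein distance, the return distribution of a history-dependent expert. Lazzati & Metelli (2025) proved that their algorithm RS-BC needs $\widetilde{\mathcal O}\big(SH^6\epsilon^{-3}\ln\frac1\delta\,(A+\ln\frac1\delta)\big)$ trajectories in a tabular environment with known reward and unknown dynamics. We give a short proof of this theorem, for the same algorithm and discretization, using one telescoping sum and Hoeffding's inequality. The proof yields the smaller bound $32SAH^6/\epsilon^3+8H^4\ln(1/\delta)/\epsilon^2$. We then show, by a separate refinement, that $\widetilde{\mathcal O}(SAH^5\epsilon^{-2}\ln\frac1\delta)$ trajectories suffice. This disproves their conjecture that the $\epsilon^{-3}$ rate cannot be improved.

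## 1 Introduction

Imitation learning (IL) usually asks an agent to reproduce the expected return of an expert. An expert who cares about risk is better described by the whole distribution of the return. For this reason, Lazzati & Metelli (2025) introduced *return distribution matching* (RDM). Their offline algorithm, RS-BC, appends the discretized cumulative reward to the state and copies the action frequencies found in the data. We regard its sample complexity bound (their Section 4.2) as the main theorem of their paper.

Their proof, the only one we know, rests on six lemmas and has three parts:

1. An induction shows that an auxiliary policy, Markovian in the augmented state, reproduces the expert's discretized return.
2. A second induction propagates the error between this policy and the learned one.
3. The error in each conditional action distribution is bounded. The number of visits to a state is random, so this step combines a Kullback–Leibler deviation bound, Pinsker's inequality, a bound on inverse binomial counts, and a lemma that solves an implicit inequality for the sample size.

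All three parts can be avoided. The advantage function of the learned policy averages to *exactly zero* over the dataset, while its total expectation under the expert is the imitation error. The error is therefore the difference between a population average and a sample average of bounded functions on a finite set.

**Contributions.**

- We write the error of RS-BC as an exact identity, valid for every dataset (Section 3.1).
- We deduce the main theorem of Lazzati & Metelli (2025) at full strength, with Hoeffding's inequality as the only imported result (Theorem 2, Section 3.2).
- We use the same identity to obtain an $\epsilon^{-2}$ rate (Theorem 3, Section 3.2) and to recover their known-transition guarantee (Section 3.3).

Appendix A discusses related work and the origin of our tools. Appendix B contains the whole proof of the main theorem, and Appendix C proves the two additional results.

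## 2 Preliminaries

**Notation.** Let $[H]=\{1,\dots,H\}$. For functions on a finite set, write $\langle q,f\rangle=\sum_z q(z)f(z)$. Two distributions on $\mathbb R$ with distribution functions $F,F'$ are at Wasserstein distance $\mathcal W=\int_{\mathbb R}|F(t)-F'(t)|\,dt$.

**Markov decision processes (MDPs).** An MDP has $S$ states $\mathcal S$, $A$ actions $\mathcal A$, horizon $H$, initial state $s_1=s_0$, transitions $p_h(s'|s,a)$, and rewards $r_h(s,a)\in[0,1]$ for $h\in[H]$. A policy $\pi$ may be randomized and may depend on the entire history. We write $\mathbb P^\pi,\mathbb E^\pi$ for probability and expectation under $\pi$, and $\eta^\pi$ for the law of the return $\sum_{h}r_h(s_h,a_h)$.

**Return distribution matching.** The learner knows $r$ and receives $N$ independent trajectories of an arbitrary expert policy $\pi^E$. It must output a policy $\widehat\pi$ with $\mathcal W(\eta^{\pi^E},\eta^{\widehat\pi})\le\epsilon$.

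**Augmented states.** Fix $\theta\in(0,1]$ and let $\mathcal Y_h=\theta\mathbb Z\cap[0,h-1]$. Let $r_{\theta,h}(s,a)$ be a point of $\mathcal Y_2$ nearest to $r_h(s,a)$, so the rounding error is at most $\theta$. (It can exceed $\theta/2$ near $1$ when $1/\theta$ is not an integer.) Define

$$
g_h=\sum_{k<h}r_{\theta,k}(s_k,a_k),\qquad x_h=(s_h,g_h)\in\mathcal X_h:=\mathcal S\times\mathcal Y_h,\qquad F^\pi(t)=\mathbb P^\pi(g_{H+1}\le t).
$$

For $h\in[H]$, the set $\mathcal X_h\times\mathcal A$ has at most $m:=SAH/\theta$ elements. A policy is *augmented* if it has the form $\pi_h(a|x_h)$.

**RS-BC.** Let $q=(q_h)_{h\in[H]}$ be distributions on the sets $\mathcal X_h\times\mathcal A$, with marginals $q_h(x)=\sum_a q_h(x,a)$. The augmented policy *induced by* $q$ is $\pi_h(a|x)=q_h(x,a)/q_h(x)$, taken uniform when $q_h(x)=0$. In both cases,

$$
q_h(x,a)=q_h(x)\,\pi_h(a|x). \tag{1}
$$

Let $d_h$ be the law of $(x_h,a_h)$ under $\pi^E$, and let $\widehat d_h$ be the empirical distribution of $(x_h,a_h)$ over the $N$ trajectories. RS-BC (Algorithm 1 of Lazzati & Metelli, 2025) returns the policy $\widehat\pi$ induced by $\widehat d$.

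## 3 Known-Reward Setting

Section 3.1 states the identity on which all our results rest. Sections 3.2 and 3.3 apply it when the dynamics are unknown and known, respectively.

### 3.1 An Exact Expression for the Error

Fix a threshold $t$ and an augmented policy $\pi$. Starting from $V^\pi_{H+1}(s,g)=\mathbf 1\{g\le t\}$, define backward in $h$:

$$
\begin{aligned}
Q^\pi_h((s,g),a)&=\sum_{s'}p_h(s'|s,a)\,V^\pi_{h+1}\big(s',g+r_{\theta,h}(s,a)\big),\\
V^\pi_h(x)&=\sum_a\pi_h(a|x)\,Q^\pi_h(x,a).
\end{aligned}
$$

We leave the dependence on $t$ implicit. These functions take values in $[0,1]$, so the *advantage* $D^\pi_h(x,a)=Q^\pi_h(x,a)-V^\pi_h(x)$ satisfies

$$
|D^\pi_h|\le1,\qquad \sum_a\pi_h(a|x)\,D^\pi_h(x,a)=0\quad\text{for all }x. \tag{2}
$$

**Lemma 1.** *Let $q=(q_h)_{h\in[H]}$ be any distributions on the sets $\mathcal X_h\times\mathcal A$, and let $\pi$ be the policy they induce. Then, for every $t$,*

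$$
F^{\pi^E}(t)-F^\pi(t)=\sum_{h=1}^H\langle d_h-q_h,\;D^\pi_h\rangle .
$$

In words, the induced policy is accurate whenever $q$ is close to $d$ (proof in Appendix B.1). The distributions $q_h$ need not be consistent with the dynamics, so we may take $q=\widehat d$ for any dataset. Rare and unvisited states need no separate treatment.

### 3.2 No-Interaction Setting

It remains to bound $\|d_h-\widehat d_h\|_1$, which is the error of a histogram built from exactly $N$ independent samples. This gives the main theorem (proof in Appendix B.2).

**Theorem 2.** *Consider any MDP, any expert policy $\pi^E$, and any $\epsilon\in(0,H]$, $\delta\in(0,1)$. Run RS-BC with $\theta=\epsilon/(4H)$ on*

$$
N\ \ge\ \frac{32\,SAH^6}{\epsilon^3}+\frac{8H^4}{\epsilon^2}\ln\frac1\delta
$$

*trajectories. Then $\mathcal W(\eta^{\pi^E},\eta^{\widehat\pi})\le\epsilon$ with probability at least $1-\delta$.*

The hypotheses, the algorithm, the value of $\theta$ and the conclusion are those of Lazzati & Metelli (2025). To compare the sample sizes, put $K=SAH^6\epsilon^{-3}(1+\ln\frac1\delta)$. The explicit threshold at the end of their proof is at least $3072K$, while ours is at most $32K$. Theorem 2 therefore implies their theorem for all values of the parameters.

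Lazzati & Metelli (2025, Section 4.2) conjecture that the extra factor $1/\epsilon$ relative to standard IL is unavoidable. A closer look at Lemma 1 shows that RS-BC itself avoids it (proof in Appendix C.1).

**Theorem 3.** *The conclusion of Theorem 2 also holds whenever*

$$
N\ \ge\ \frac{96\,SAH^5}{\epsilon^2}\ln\frac{24\,SAH^3}{\epsilon\delta}.
$$

The gain comes from replacing $D^{\widehat\pi}_h$ in Lemma 1 by a function that does not depend on the data. Up to logarithms and powers of $H$, the resulting average deviates by $1/\sqrt N$, and the replacement costs $m/N$. The proof of Theorem 2 pays $\sqrt{m/N}$ instead, and $m$ is proportional to $1/\epsilon$.

### 3.3 Known-Transition Setting

Let $\widehat F$ be the empirical distribution function of $g_{H+1}$. When $p$ is known, the algorithm RS-KT of Lazzati & Metelli (2025) returns an augmented policy $\widetilde\pi$ that minimizes $\int_0^H|F^\pi-\widehat F|$. Their guarantee for it follows from the case $q=d$ of Lemma 1 (proof in Appendix C.2).

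**Corollary 4.** *Consider any MDP, any expert policy $\pi^E$, and any $\epsilon\in(0,H]$, $\delta\in(0,1)$. If $\theta=\epsilon/(7H)$ and $N\ge8H^2\epsilon^{-2}\ln(2/\delta)$, then $\mathcal W(\eta^{\pi^E},\eta^{\widetilde\pi})\le\epsilon$ with probability at least $1-\delta$.*

## 4 Conclusion

The guarantee for RS-BC reduces to the accuracy of $H$ histograms, because the advantage of the learned policy has zero empirical mean. The same cancellation shows that discretizing the return costs no extra power of $1/\epsilon$.

**Limitations and future directions.** We treat tabular MDPs with known reward and do not revisit the unknown-reward results of Lazzati & Metelli (2025). We prove no lower bounds, and we do not claim that the factor $SAH^5$ in Theorem 3 is optimal.

## References

- Y. Abbasi-Yadkori, P. Bartlett, A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.
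- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- O. Bastani, Y. J. Ma, E. Shen, W. Xu. Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2022.
- N. Bäuerle, J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 2011.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
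- A. Kamoutsi, G. Banjac, J. Lygeros. Efficient performance bounds for primal-dual reinforcement learning from demonstrations. *ICML*, 2021.
- F. Lazzati, A. M. Metelli. Imitation learning as return distribution matching. arXiv:2509.12026, 2025. Also in *ICLR*, 2026. We refer to the arXiv version.
- Z. Li, T. Xu, Y. Yu, Z.-Q. Luo. Rethinking ValueDice: Does it really improve performance? *ICLR Blog Track*, 2022.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.
- A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. *NeurIPS*, 2025. arXiv:2505.19946.
- N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu. Of moments and matching: A game-theoretic framework for closing the imitation gap. *ICML*, 2021.
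- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

## A Additional Related Work

**Standard IL.** Rajaraman et al. (2020) analyze tabular IL with Markovian experts. Foster et al. (2024) obtain sharp bounds for behavior cloning when the learner's class contains the expert. Neither result applies directly here, since the expert need not be Markovian even in the augmented state.

**Value-based IL.** The telescoping step in Lemma 1 is the performance difference lemma (Kakade & Langford, 2002), which we prove in the form we need. Using it with the *learner's* value function is the "off-$Q$" approach of Swamy et al. (2021). The closest argument to ours is that of Moulin et al. (2025, Lemma 1 and Proposition 1). They allow history-dependent experts and split the gap in expected return into an optimization term and a uniform deviation, which they control by online learning and covering arguments. We apply this viewpoint to threshold functions of the return, and use the fact that the empirical objective of RS-BC is identically zero. Li et al. (2022) noted a related reduction of offline adversarial IL to behavior cloning.

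**Occupancy measures.** The case $q=d$ of Lemma 1 is an instance of the theorem of Derman & Strauch (1966). Bounds for policies induced by approximately feasible occupancy measures appear in Abbasi-Yadkori et al. (2014) and Kamoutsi et al. (2021).

**Risk-sensitive RL and IL.** Augmenting the state with the cumulative reward, and discretizing it, are established techniques (Bäuerle & Ott, 2011; Bastani et al., 2022). The RDM problem and both algorithms are due to Lazzati & Metelli (2025). Apart from its first line, Appendix C.2 follows their argument.

**Concentration.** The union bound in Appendix B.2 is the classical way to control the $\ell_1$ error of a histogram (see Weissman et al., 2003). Appendix C.1 splits a data-dependent value function into a fixed one and a remainder, and treats the remainder by coordinatewise Bernstein bounds. This device is familiar from Azar et al. (2017).

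## B Proof of the Main Theorem

### B.1 Proof of Lemma 1

Under any policy $\sigma$, even a history-dependent one, $s_{h+1}$ is drawn from $p_h(\cdot|s_h,a_h)$ given the past. Therefore

$$
Q^\pi_h(x_h,a_h)=\mathbb E^\sigma\big[V^\pi_{h+1}(x_{h+1})\,\big|\,x_h,a_h\big], \tag{3}
$$

and the advantages telescope:

$$
\sum_{h=1}^H\mathbb E^\sigma\big[D^\pi_h(x_h,a_h)\big]=\sum_{h=1}^H\mathbb E^\sigma\big[V^\pi_{h+1}(x_{h+1})-V^\pi_h(x_h)\big]=F^\sigma(t)-V^\pi_1(s_0,0).
$$

For $\sigma=\pi$, the left side vanishes by Eq. (2), so $V^\pi_1(s_0,0)=F^\pi(t)$. For $\sigma=\pi^E$, we then get $F^{\pi^E}(t)-F^\pi(t)=\sum_h\langle d_h,D^\pi_h\rangle$. Finally, Eqs. (1) and (2) give

$$
\langle q_h,D^\pi_h\rangle=\sum_xq_h(x)\sum_a\pi_h(a|x)D^\pi_h(x,a)=0. \qquad\blacksquare
$$

### B.2 Proof of Theorem 2

We use the inequality of Hoeffding (1963): an average of $N$ i.i.d. variables in $[-1,1]$ exceeds its mean by more than $u>0$ with probability at most $e^{-Nu^2/2}$.

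The laws of two random variables $X,Y$ on a common space are at Wasserstein distance at most $\int\mathbb E|\mathbf 1\{X\le t\}-\mathbf 1\{Y\le t\}|\,dt=\mathbb E|X-Y|$. On every trajectory, the return is within $H\theta$ of $g_{H+1}\in[0,H]$. By the triangle inequality, every policy $\pi$ thus satisfies

$$
\mathcal W(\eta^{\pi^E},\eta^\pi)\le2H\theta+\int_0^H\big|F^{\pi^E}(t)-F^\pi(t)\big|\,dt. \tag{4}
$$

Apply Lemma 1 with $q=\widehat d$ and use $|D^{\widehat\pi}_h|\le1$. For every dataset,

$$
\mathcal W(\eta^{\pi^E},\eta^{\widehat\pi})\le\frac\epsilon2+H\sum_{h=1}^H\|\widehat d_h-d_h\|_1 .
$$

So it suffices that $\|\widehat d_h-d_h\|_1\le u:=\epsilon/(2H^2)$ for all $h$. This norm is the maximum of $\langle\widehat d_h-d_h,f\rangle$ over the at most $2^m$ functions $f:\mathcal X_h\times\mathcal A\to\{-1,1\}$. For fixed $h$ and $f$, the quantity $\langle\widehat d_h,f\rangle$ is an average of $N$ i.i.d. signs with mean $\langle d_h,f\rangle$. Hence

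$$
\mathbb P\Big(\max_h\|\widehat d_h-d_h\|_1>u\Big)\overset{(a)}{\le}H\,2^m e^{-Nu^2/2}\overset{(b)}{\le}e^{m-Nu^2/2}\overset{(c)}{\le}\delta .
$$

Step (a) is Hoeffding's inequality with a union bound. Step (b) uses $m=4SAH^2/\epsilon\ge4H$, which gives $\ln H+m\ln2\le(\frac14+\ln2)m\le m$. Step (c) is the hypothesis on $N$, which reads $Nu^2/2\ge m+\ln\frac1\delta$. $\qquad\blacksquare$

## C Proofs of the Additional Results

### C.1 Proof of Theorem 3

Set

$$
L=\ln\frac{6mH}{\delta}=\ln\frac{24SAH^3}{\epsilon\delta},\qquad \alpha=\sqrt{\frac{2mL}{N}}.
$$

Let $\bar\pi$ be the policy induced by $d$, which does not depend on the data. Hats and bars on $V,Q,D$ refer to $\widehat\pi$ and $\bar\pi$. Write $\|f\|_{(h)}^2=\mathbb E^{\pi^E}[f(x_h,a_h)^2]$, and likewise for functions of $x_h$ alone. Since $g_{H+1}\in\mathcal Y_{H+1}$, only thresholds $t\in\mathcal Y_{H+1}$ matter in Eq. (4), and there are at most $2m$ of them.

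**Concentration.** Bernstein's inequality (Boucheron et al., 2013, Chapter 2) implies that an average of $N$ i.i.d. Bernoulli($\rho$) variables is within $\sqrt{2\rho L/N}+2L/(3N)$ of $\rho$ with probability at least $1-2e^{-L}$. Apply it to each of the at most $mH$ entries $\widehat d_h(x,a)$. Also apply Hoeffding's inequality in both directions to $\frac1H\sum_h\bar D_h(x_h,a_h)$, for each threshold, with $u=\sqrt{2L/N}$.

The total failure probability is at most $(2mH+4m)e^{-L}\le\delta$. Outside the failure event, for all $t$ and $h$,

$$
\Big|\sum_{k=1}^H\langle d_k-\widehat d_k,\bar D_k\rangle\Big|\le H\sqrt{2L/N}, \tag{5}
$$

$$
|\langle d_h-\widehat d_h,f\rangle|\le\alpha\|f\|_{(h)}+\alpha^2\quad\text{for every $f$ with }|f|\le2. \tag{6}
$$

To obtain Eq. (6), sum the Bernstein bounds with weights $|f(x,a)|$ and use the Cauchy–Schwarz inequality $\sum_{x,a}\sqrt{d_h(x,a)}\,|f(x,a)|\le\sqrt m\,\|f\|_{(h)}$. In particular, $f$ may depend on the data. From now on we assume Eqs. (5) and (6) and fix $t$.

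**One stage.** Define $b_h(x)=\sum_a\bar\pi_h(a|x)\widehat D_h(x,a)\in[-1,1]$. Then

$$
\|b_h\|_{(h)}^2\overset{(a)}{=}\langle d_h,b_h\widehat D_h\rangle\overset{(b)}{=}\langle d_h-\widehat d_h,b_h\widehat D_h\rangle\overset{(c)}{\le}\alpha\|b_h\|_{(h)}+\alpha^2 .
$$

Step (a) is Eq. (1) for $d$. Step (b) uses $\sum_a\widehat d_h(x,a)\widehat D_h(x,a)=0$ for each $x$, which follows from Eqs. (1) and (2). Step (c) uses Eq. (6) and $|\widehat D_h|\le1$. Solving the quadratic inequality gives $\|b_h\|_{(h)}\le2\alpha$.

**All stages.** By the definition of $b_h$,

$$
(\widehat V_h-\bar V_h)(x)=\sum_a\bar\pi_h(a|x)(\widehat Q_h-\bar Q_h)(x,a)-b_h(x).
$$

Under $\pi^E$, the sum on the right is the conditional expectation of $(\widehat Q_h-\bar Q_h)(x_h,a_h)$ given $x_h=x$. By Eq. (3), $(\widehat Q_h-\bar Q_h)(x_h,a_h)$ is in turn a conditional expectation of $(\widehat V_{h+1}-\bar V_{h+1})(x_{h+1})$. Conditional expectation does not increase the $L^2$ norm, so

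$$
\|\widehat V_h-\bar V_h\|_{(h)}\le\|\widehat Q_h-\bar Q_h\|_{(h)}+2\alpha\le\|\widehat V_{h+1}-\bar V_{h+1}\|_{(h+1)}+2\alpha .
$$

Since $\widehat V_{H+1}=\bar V_{H+1}$, we get $\|\widehat Q_h-\bar Q_h\|_{(h)}\le2\alpha(H-h)$ and $\|\widehat V_h-\bar V_h\|_{(h)}\le2\alpha(H-h+1)$. Summing over $h$ gives

$$
\sum_{h=1}^H\|\widehat D_h-\bar D_h\|_{(h)}\le2\alpha H^2. \tag{7}
$$

**Conclusion.** Write $\widehat D_h=\bar D_h+(\widehat D_h-\bar D_h)$ in Lemma 1. Bound the first part by Eq. (5), and the second by Eqs. (6) and (7):

$$
|F^{\pi^E}(t)-F^{\widehat\pi}(t)|\le H\sqrt{\frac{2L}{N}}+2\alpha^2H^2+\alpha^2H\le H\sqrt{\frac{2L}{N}}+\frac{6H^2mL}{N}.
$$

With $m=4SAH^2/\epsilon$, Eq. (4) yields

$$
\mathcal W(\eta^{\pi^E},\eta^{\widehat\pi})\le\frac\epsilon2+H^2\sqrt{\frac{2L}{N}}+\frac{24\,SAH^5L}{\epsilon N}.
$$

Each of the last two terms is at most $\epsilon/4$ when $N\ge96SAH^5L/\epsilon^2$. $\qquad\blacksquare$

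### C.2 Proof of Corollary 4

By Lemma 1 with $q=d$, the augmented policy $\bar\pi$ induced by $d$ has $F^{\bar\pi}=F^{\pi^E}$. The minimizer $\widetilde\pi$ therefore satisfies $\int_0^H|F^{\widetilde\pi}-\widehat F|\le\int_0^H|F^{\pi^E}-\widehat F|$. By Eq. (4) and the triangle inequality,

$$
\mathcal W(\eta^{\pi^E},\eta^{\widetilde\pi})\le\frac{2\epsilon}{7}+2H\sup_t|F^{\pi^E}(t)-\widehat F(t)| .
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that this supremum exceeds $u>0$ with probability at most $2e^{-2Nu^2}$. For $u=\epsilon/(4H)$, this probability is at most $\delta$, and otherwise the right side is at most $2\epsilon/7+\epsilon/2\le\epsilon$. $\qquad\blacksquare$
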